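\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Observability and Domain Shape for Schr\"odinger Equations on a Solid Cylinder: a Sharp Criterion and the Failure of Tensorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet Schr\"odinger equation on $D\times(0,h)$, where $D$ is the unit disk, with coefficient matrix $\operatorname{diag}(1,1,z^\alpha)$ and $0\le\alpha<1$. We determine all continuous nonnegative weights, in the interior or on the non-degenerate faces, from which it is observable. Apart from a condition imposed by whispering gallery modes, the weight must see each member of an explicit family of surfaces across which waves do not disperse. Observability then holds in every positive time, uniformly under small truncations of the degenerate end.

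Two consequences hold already for the Laplacian, $\alpha=0$. First, observability does not tensorize. There are open sets that observe the disk and the interval in every time, while their product observes the cylinder in no time.

Second, observability depends on the arithmetic of the shape. Let $L=2h^{1-\alpha/2}/(2-\alpha)$. The top face together with an arbitrary nonempty open patch of the side always observes if and only if
\[
L\notin\{\pi r\sin(\pi s):\ r,s\in\mathbb Q,\ r>0,\ 0<s<1\}.
\]
\end{abstract}

\section{Introduction}\label{S1}

The subject of this paper is the observability of the system
\begin{equation}\label{eq}
\begin{cases}
\im\partial_t\vp-\operatorname{div}(A\nabla\vp)=0,&\text{in }\Omega_\delta\times(0,T),\\
\vp=0,&\text{on }\partial\Omega_\delta\times(0,T),\\
\vp(0)=\vp^0,&\text{in }\Omega_\delta.
\end{cases}
\end{equation}
Here $D\subset\R^2=\mathbb C$ is the unit disk, $h>0$, points are written $(x,z)$, and
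\[
\Omega_\delta=D\times(\delta,h),\qquad A=\operatorname{diag}(1,1,z^\alpha),\qquad 0\le\alpha<1,\quad 0\le\delta\le h/2 .
\]
The original equation is the one with $\delta=0$, posed on $\Omega=\Omega_0$. Those with $\delta>0$ are its uniformly elliptic shape design approximations. The side, top and bottom of $\Omega$ are
\[
\Gamma_s=\partial D\times[0,h],\qquad \Gamma_h=\overline D\times\{h\},\qquad \Gamma_0=\overline D\times\{0\}.
\]

An \emph{interior weight} is a continuous function $b\ge0$ on $\overline\Omega$. Its observability inequality is
\begin{equation}\label{obsI}
\|\vp^0\|^2_{L^2(\Omega_\delta)}\le C\int_0^T\!\!\int_{\Omega_\delta}b\,|\vp|^2\df x\df z\df t .
\end{equation}
A \emph{boundary weight} is a triple $b=(b_s,b_h,b_0)$ of continuous nonnegative functions on the three closed faces. A degenerate face is not observed, so we require $b_0=0$ if $\alpha>0$. We regard $b_h,b_0$ as functions on $\overline D$, and for $\delta>0$ we place $b_0$ on the face $z=\delta$. The observability inequality is then
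\begin{equation}\label{obsB}
\|\vp^0\|^2_{H^1_0(\Omega_\delta;A)}\le C\int_0^T\!\!\int_{\partial\Omega_\delta}b\,\Big|\frac{\partial\vp}{\partial\nu_A}\Big|^2\df S\df t,\qquad \frac{\partial\vp}{\partial\nu_A}=A\nabla\vp\cdot\nu .
\end{equation}
A set \emph{observes} in time $T$ if the relevant inequality holds for $\delta=0$ and all data, with the indicator of the set in place of $b$.

For the Laplacian, Lebeau \cite{Le} showed that the geometric control condition of \cite{BLR} gives observability in every time. The condition is not necessary, and the observing sets have been described in few geometries. Every nonempty open set observes a box or a flat torus \cite{Ja,Ko,AM}. An open part of the boundary of a rectangle observes exactly when it meets a side of each direction \cite{RTTT,TT}. Anantharaman, L\'eautaud and Maci\`a \cite{ALM} proved that a disk is observed by every neighbourhood of a boundary point and by every boundary arc.

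For degenerate equations, Yang, Gu, Zhao and Zhou \cite{YGZZ} treat $\operatorname{diag}(x_1^{\alpha_1},x_2^{\alpha_2})$ on a square; see also \cite{YSWZ}. They combine the tensor product structure with truncation of the domain and a multiplier, and obtain observability from two whole sides for large $T$. Their approach raises two questions. How much of the observability of a product is decided by its factors? Does truncation preserve observability when no multiplier is available? It is known that $O_1\times\Omega_2$ observes $\Omega_1\times\Omega_2$ whenever $O_1$ observes $\Omega_1$ \cite{BZ,Mi}; see also \cite{HPT}. The results for boxes suggest that $O_1\times O_2$ should suffice when each $O_i$ observes its factor. We show that this is false for the disk times the interval, and we find the condition that replaces it.

The closest work to the mechanism is that of Anantharaman, Fermanian-Kammerer and Maci\`a \cite{AFM}; see also Wunsch \cite{Wu}. In \cite{AFM}, observability is proved for integrable Hamiltonians with definite Hessian, and Fourier multipliers such as $\xi_1^2-\xi_2^2$ on a torus are shown to allow concentration. For the cylinder, the Hessian of the energy in action variables is indefinite on every non-glancing invariant torus. We must therefore decide which of its null directions are realized by actual eigenvalues, and prove that they are the only new obstruction.

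To state the condition, put $\kappa=1-\alpha/2$, $L=h^\kappa/\kappa$ and $\T=\R/2\pi\Z$. For $\beta\in(0,\pi)$ define a continuous map $\Pi_\beta=(X_\beta,Z):\T^3\to\overline\Omega$ by
\begin{equation}\label{Pi}
\begin{aligned}
X_\beta(\vt_1,\vt_2)&=e^{\im(\vt_1+s\beta)}(\cos\beta-\im s\sin\beta),&& s=1-\vt_2/\pi,\quad 0\le\vt_2\le2\pi,\\
Z(\vt_3)&=h\,(1-|\vt_3|/\pi)^{1/\kappa},&&|\vt_3|\le\pi .
\end{aligned}
\end{equation}
These are angle variables for the rays whose projections meet $\partial D$ at angle $\beta$. The preimages of $\Gamma_s,\Gamma_h,\Gamma_0$ are $\{\vt_2=0\}$, $\{\vt_3=0\}$, $\{\vt_3=\pi\}$. For $k\in\R^3$ set
\begin{equation}\label{Q}
\begin{gathered}
p_\beta(k)=\frac{\beta k_1+\pi k_2}{\sin\beta},\qquad
q_\beta(k)=\partial_\beta p_\beta(k)=\frac{k_1-p_\beta(k)\cos\beta}{\sin\beta},\\
Q_\beta(k)=p_\beta(k)^2-q_\beta(k)^2+(\pi k_3/L)^2 .
\end{gathered}
\end{equation}
The forms $p_\beta,q_\beta$ are linear coordinates on the $(k_1,k_2)$ plane, and we also apply them to $k\in\R^2$.

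\begin{definition}\label{Dsheet}
A \emph{null pair} $(\beta,k)$ consists of $\beta\in(0,\pi)$ and a primitive vector $k\in\Z^3$ with $k_3\ne0$ and $Q_\beta(k)=0$. Its \emph{sheets} are the compact sets
\[
\Pi_\beta\big(\{\vt\in\T^3:\ k\cdot\vt=c\}\big),\qquad c\in\T .
\]
The pair and its sheets are \emph{horizontal} if $p_\beta(k)=0$. Such sheets are swept out by horizontal rays.

An interior weight satisfies the \emph{sheet condition} if
\begin{itemize}
\item[(I1)] $b$ does not vanish identically on $\Gamma_s$;
\item[(I2)] every sheet meets $\{b>0\}$.
\end{itemize}
A boundary weight satisfies the \emph{sheet condition} if
\begin{itemize}
\item[(B1)] $b_s\not\equiv0$, and $b_h+b_0$ does not vanish identically on $\partial D$;
\item[(B2)] every sheet contains a boundary point where one of $b_s,b_h,b_0$ is positive, and every horizontal sheet meets $\{b_s>0\}$.
\end{itemize}
\end{definition}

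The plan is as follows. Section \ref{S2} separates variables and describes the spectrum of the disk. Section \ref{S3} treats the truncated interval and the limits of the observation matrices under translation in the spectrum. Section \ref{S4} proves the observability results. A localization lemma is proved in Section \ref{S5}.

The main result is Theorem \ref{Tmain}: \emph{for $\delta=0$, a weight satisfies its observability inequality in some time if and only if it satisfies the sheet condition, and in that case the inequality holds for every $T>0$, uniformly for small $\delta\ge0$.} Corollary \ref{Cprod} deduces that tensorization fails for every $\alpha\in[0,1)$ and every $h$. Corollary \ref{Cheight} determines the heights for which the top face and any open patch of the side observe. We know of no earlier version of these results, even for $\alpha=0$. The constants come from compactness and are not explicit.

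\section{Preliminary}\label{S2}

\subsection{Energy spaces and separation of variables}

Let $H^1_0(\Omega_\delta;A)$ be the completion of $C_0^\infty(\Omega_\delta)$ in the norm $(\int\nabla u\cdot A\nabla\bar u)^{1/2}$. The self-adjoint operator of this form is $-\Delta_D+\mathcal B_\delta$, where $\mathcal B_\delta=-\partial_z(z^\alpha\partial_z)$ on $(\delta,h)$ and both summands carry Dirichlet conditions.

A \emph{disk mode} is a pair $(n,K)$ with $n\in\Z$, $K>0$ and $J_n(K)=0$. We have $K>\max(|n|,2)$, and distinct positive zeros of $J_n$ are more than $3$ apart. The eigenvalue is $K^2$, and the normalized eigenfunction is
\begin{equation}\label{Phi}
\Phi_{n,K}(re^{\im\theta})=-\frac{J_n(Kr)\,e^{\im n\theta}}{\sqrt\pi\,J_n'(K)},\qquad -\partial_r\Phi_{n,K}\big|_{r=1}=\frac{Ke^{\im n\theta}}{\sqrt\pi}.
\end{equation}
Let $\mu_{\delta,l}=\omega_{\delta,l}^2$, $l\ge1$, be the increasing sequence of eigenvalues of $\mathcal B_\delta$. They are simple, and $\omega_{\delta,l}\ge\omega_{0,1}>0$. Let $\psi_{\delta,l}$ be the real normalized eigenfunctions with $\psi_{\delta,l}'(h)<0$, extended by zero to $(0,h)$.

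We record the modes of the cylinder as the set
\[
M_\delta=\{\iota=(n,K,l,\lambda):\ (n,K)\text{ a disk mode},\ l\ge1,\ \lambda=K^2+\mu_{\delta,l}\}\subset\R^4 .
\]
It is $1$-separated: distinct points are at distance at least $1$. The functions $e_\iota=\Phi_{n,K}\psi_{\delta,l}$ form an orthonormal basis of $L^2(\Omega_\delta)$. The weak solution of \eqref{eq} is $\sum a_\iota e^{\im\lambda t}e_\iota$, and its squared $L^2$ and energy norms are $\sum|a_\iota|^2$ and $\sum\lambda|a_\iota|^2$. Throughout, $\mathrm d\vt$ and $\mathrm d\vt_i$ have total mass one, while $\mathrm d\theta$ is arc length.

\subsection{Spectrum of the disk}

For $|n|<y$ let $\pi F(n,y)=\sqrt{y^2-n^2}-n\arccos(n/y)$. Stationary phase in $J_n(y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\im(y\sin u-nu)}\df u$ gives Debye's expansion
\begin{equation}\label{Debye}
J_n(y)=\sqrt{2/\pi}\,(y^2-n^2)^{-1/4}\Big[\cos\Big(\pi F(n,y)-\frac\pi4+\frac{F_1(n/y)}{y}\Big)+O(y^{-2})\Big].
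\end{equation}
Here $F_1$ is smooth and real. The expansion is uniform for integers $|n|\le(1-\e)y$, and the leading term of $J_n'$ is obtained by differentiating it. In this range the large zeros satisfy
\[
F(n,K)=m-\tfrac14-\frac{F_1(n/K)}{\pi K}+O(K^{-2}),\qquad m\in\Z .
\]
There is exactly one zero for each $m$, by the change of sign and the separation of zeros. We label it by $\xi=(n,m-\frac14)$.

Define $\mathsf K(\xi)$ by $F(\xi_1,\mathsf K)=\xi_2$, define $\beta(\xi)\in(0,\pi)$ by $\xi_1=\mathsf K\cos\beta(\xi)$, and put $H=\mathsf K^2$. The function $\mathsf K$ is homogeneous of degree one, so
\begin{equation}\label{KH}
K^2=H(\xi)+H_0(\xi)+O(|\xi|^{-1}),
\end{equation}
where $H_0$ is smooth and homogeneous of degree zero. We have $\pi\partial_nF=-\beta$ and $\pi\partial_yF=\sin\beta$. Hence the derivatives in a direction $k\in\R^2$ are $\partial_k\mathsf K=p_\beta(k)$ and $\mathsf K\,\partial_k\beta=-q_\beta(k)$. Therefore
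\begin{equation}\label{dH}
\partial_kH=2\mathsf K\,p_\beta(k),\qquad \tfrac12\partial_k^2H=p_\beta(k)^2-q_\beta(k)^2,\qquad \beta=\beta(\xi).
\end{equation}

\begin{lemma}\label{Ldisk}
Let $(n_j,K_j)$ be disk modes with $K_j\to\infty$ and $n_j/K_j\to\cos\beta$, where $0<\beta<\pi$, and let $\xi_j$ be their labels. The modes at bounded distance from $(n_j,K_j)$ are those with labels $\xi_j+k$, with $k\in\Z^2$ bounded. Write them as $(n_j+k_1,K_j(k))$, with eigenfunctions $\Phi_{j,k}$. Then $K_j(k)-K_j\to p_\beta(k)$, and for $f\in C(\overline D)$,
\begin{gather}
K_j(k)^2-K_j^2=\partial_kH(\xi_j)+p_\beta(k)^2-q_\beta(k)^2+o(1),\label{diskE}\\
\int_Df\,\Phi_{j,k}\overline{\Phi_{j,k'}}\df x\to\int_{\T^2}f(X_\beta(\vt))\,e^{\im(k-k')\cdot\vt}\df\vt .\label{diskM}
\end{gather}
\end{lemma}

\begin{proof}
Everything except \eqref{diskM} follows from \eqref{KH}, \eqref{dH} and Taylor's formula. For $|\cos\beta|<r\le1$ write $re^{\im\gamma}=\cos\beta+\im s\sin\beta$, with $0<s\le1$ and $0<\gamma<\pi$. By \eqref{Phi} and \eqref{Debye}, locally uniformly in $s\in(0,1]$,
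\[
\Phi_{j,k}=\frac{e^{\im(n_j+k_1)\theta}\sin S_{j,k}}{\sqrt{\pi s}\,\sin\beta}+o(1).
\]
Here $S_{j,k}$ is $\pi F(n,K)-\pi F(n,Kr)$ evaluated at the mode with label $\xi_j+k$. The derivatives of $F$ give
\[
S_{j,k}-S_{j,0}\to\pi k_2+\gamma k_1-p_\beta(k)\,s\sin\beta=k_1(\gamma-s\beta)+k_2\pi(1-s).
\]
The two preimages of $re^{\im\theta}$ under $X_\beta$ are $\vt^\pm=(\theta\pm(\gamma-s\beta),\pm\pi(1-s))$. Also $r\df r=s\sin^2\beta\df s$. The term $\cos(S_{j,k}+S_{j,k'})$ tends weakly to zero, by an integration by parts in $r$. Thus on compact subsets of $\{s>0\}$,
\[
\Phi_{j,k}\overline{\Phi_{j,k'}}\df x\rightharpoonup\frac1{4\pi}\sum_\pm e^{\im(k-k')\cdot\vt^\pm}\df s\df\theta .
\]
On each branch $\mathrm ds\df\theta/4\pi=\mathrm d\vt$. For $k=k'$ the limit has total mass one, so no mass remains in $\{r\le|\cos\beta|\}$ or accumulates at its boundary. The Cauchy--Schwarz inequality now gives \eqref{diskM} for every $f$.
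\end{proof}

Let $\mathsf j_{\nu,m}$ be the $m$-th positive zero of $J_\nu$. We use the theorem of Elbert and Laforgia \cite{EL} that \emph{$\nu\mapsto\mathsf j_{\nu,m}^2$ is convex on $[0,\infty)$ for each $m\ge1$}.

\begin{lemma}\label{Lglance}
Let $(n_j,K_j)$ be disk modes with $K_j=\mathsf j_{|n_j|,m_j}\to\infty$ and $|n_j|/K_j\to1$. The modes at bounded distance from them are $(n_j+k_1,K_j(k_1))$, with $k_1\in\Z$ bounded and $K_j(k_1)=\mathsf j_{|n_j+k_1|,m_j}$. On bounded sets of $k_1$ and for large $j$, the function $K_j(k_1)^2$ is convex, and
\[
K_j(k_1)^2-K_j^2=2k_1n_j(1+o(1)).
\]
The measures $|\Phi_{n_j,K_j}|^2\df x$ tend to the uniform probability measure on $\partial D$.
\end{lemma}

\begin{proof}
The min-max principle for $\int_0^1(|u'|^2+\nu^2r^{-2}|u|^2)\,r\df r$ gives
\[
\mathsf j_{\nu,m}^2+\nu'^2-\nu^2\le\mathsf j_{\nu',m}^2\le(\nu'/\nu)^2\,\mathsf j_{\nu,m}^2,\qquad 1\le\nu\le\nu' .
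\]
This proves the asymptotic formula, and shows that $K_j(k_1)-K_j$ is bounded. The function $\sqrt yJ_n(y)$ solves $u''+(1-(n^2-\frac14)y^{-2})u=0$. For $n=n_j+k_1$ and $y-K_j$ bounded, the coefficient tends to zero. By Sturm comparison there is no second zero at bounded distance. Convexity is the theorem just quoted. Finally, $|\Phi_{n,K}|^2$ is radial and $\int_D(r^{-2}-1)|\Phi_{n,K}|^2\le K^2/n^2-1$.
\end{proof}

\section{Shape design}\label{S3}

\subsection{Spectral approximation of $\mathcal B_\delta$}

Convergence of a fixed eigenpair under truncation is proved in \cite{YGZZ}. We also need to let the index tend to infinity as $\delta\to0$. Put $y_\delta=\delta^\kappa/\kappa$ and $L_\delta=L-y_\delta$. Sequences $\delta_j\to0$ are always allowed to take the value zero.

\begin{lemma}\label{Laxial}
\begin{itemize}
\item[(a)] For fixed $l$, the quantities $\mu_{\delta,l}$, $\psi'_{\delta,l}(h)$ and $\psi_{\delta,l}\in L^2(0,h)$ are continuous at $\delta=0$.
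\item[(b)] There are numbers $d_\delta(l)$, defined for large $l$, with the following properties. Let $\delta=\delta_j\to0$ and $l=l_j\to\infty$. For fixed $k_3,k_3'\in\Z$ and $g\in C[0,h]$,
\begin{gather*}
\mu_{\delta,l+k_3}-\mu_{\delta,l}=d_\delta(l)k_3+(\pi k_3/L)^2+o(1),\\
d_\delta(l)/\omega_{\delta,l}\to2\pi/L,\qquad d_\delta(l+1)-d_\delta(l)\to2\pi^2/L^2,\\
\int_0^hg\,\psi_{\delta,l+k_3}\psi_{\delta,l+k_3'}\df z\to\int_\T g(Z(\vt_3))e^{\im(k_3-k_3')\vt_3}\df\vt_3,\\
-h^\alpha\psi_{\delta,l}'(h)/\omega_{\delta,l}\to h^{\alpha/4}\sqrt{2/L}.
\end{gather*}
\item[(c)] There are $\delta_1,C>0$ such that $|\omega_{\delta,l}-\pi l/L_\delta|\le C$ and $|\psi_{\delta,l}'(h)|\le C\omega_{\delta,l}$ for all $l$ and all $\delta\le\delta_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu_0=(1-\alpha)/(2-\alpha)\in(0,\frac12]$. Let $\Theta$ be the continuous argument of $J_{\nu_0}+\im Y_{\nu_0}$ with $\Theta(0)=-\pi/2$. Then
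\[
\Theta'(y)=\frac{2}{\pi y\,(J_{\nu_0}(y)^2+Y_{\nu_0}(y)^2)}>0;
\]
see \cite[\S10.18]{NIST}. Put $u(y)=\Theta(y)-y$. At zero, $\Theta'$ is asymptotic to a positive multiple of $y^{2\nu_0-1}$, and $\Theta''=O(y^{2\nu_0-2})$. At infinity, $u'=O(y^{-2})$ and $u''=O(y^{-3})$. Hence $u$ has a limit at infinity, and $u$, $yu'$, $y^2u''$ and $1/\Theta'$ are bounded on $(0,\infty)$.

With $y=z^\kappa/\kappa$, the eigenfunctions of $\mathcal B_\delta$ are
\begin{equation}\label{psi}
\psi(z)=z^{-\alpha/4}w(y),\qquad w(y)=N\,\Theta'(\omega y)^{-1/2}\sin\big(\Theta(\omega L)-\Theta(\omega y)\big),\quad y_\delta<y<L,
\end{equation}
where $N>0$ and $\psi^2\df z=w^2\df y$. Counting zeros shows that $\omega=\omega_{\delta,l}$ is characterized by
\[
f_\delta(\omega):=\Theta(\omega L)-\Theta(\omega y_\delta)=\pi l .
\]
Uniformly in $\delta$,
\[
f_\delta=L_\delta\omega+O(1),\qquad f_\delta'=L_\delta+O(\omega^{-1}),\qquad f_\delta''=O(\omega^{-2}).
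\]
This gives the first bound in (c). For fixed $l$, every limit point of $\omega_{\delta,l}$ as $\delta\to0$ solves $f_0=\pi l$. Then \eqref{psi} and dominated convergence give (a).

For large real $l$, let $\omega(l)$ solve $f_\delta(\omega)=\pi l$, and set $d_\delta=(\omega^2)'$. Then $\omega'=\pi/L_\delta+O(\omega^{-1})$ and $(\omega^2)''=2\pi^2/L_\delta^2+O(\omega^{-1})$. This proves the first two lines of (b). Dominated convergence in \eqref{psi} gives $N\to\sqrt{2/L}$ and
\[
w-\sqrt{2/L}\,\sin(\omega(L-y))\to0\quad\text{in }L^2(0,L).
\]
The third line follows from the Riemann--Lebesgue lemma and the substitution $|\vt_3|=\pi(L-y)/L$. The fourth follows by differentiating \eqref{psi} at $z=h$. Finally, a sequence with $\delta_j\to0$ violating the second bound in (c) would contradict (a) or (b).
\end{proof}

\subsection{Observation matrices}

Fix a bounded open time interval $I_0$. For $\chi\in C_c(I_0)$ put $\widehat\chi(\tau)=\int\chi(t)e^{\im t\tau}\df t$. For finitely supported $a$ on $M_\delta$, define
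\[
G_\delta[\chi,b](a)=\sum_{\iota,\iota'}G_{\iota\iota'}a_\iota\overline{a_{\iota'}}=
\begin{cases}
\displaystyle\int\chi(t)\int_{\Omega_\delta}b\,\Big|\sum a_\iota e^{\im\lambda t}e_\iota\Big|^2,&\text{interior case},\\[3mm]
\displaystyle\int\chi(t)\int_{\partial\Omega_\delta}b\,\Big|\sum\frac{a_\iota e^{\im\lambda t}}{\sqrt\lambda}\frac{\partial e_\iota}{\partial\nu_A}\Big|^2,&\text{boundary case}.
\end{cases}
\]
We identify matrices, quadratic forms and operators on $\ell^2$. A form is \emph{coercive} if $G(a)\ge c_0\|a\|^2$ for some $c_0>0$.

A bounded family of matrices on $1$-separated subsets of $\R^4$ is \emph{uniformly band-dominated} if the following holds. For each $\e>0$ there is $R$ such that every member is within $\e$, in operator norm, of a matrix whose entries vanish for $|\iota-\iota'|>R$.

\begin{lemma}\label{Lband}
For $\delta\le\delta_1$ we have $\|G_\delta[\chi,b]\|\le C\|\chi\|_\infty\|b\|_\infty$. For fixed $\chi$ and $b$, the family $(G_\delta[\chi,b])_{\delta\le\delta_1}$ is uniformly band-dominated.
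\end{lemma}

In particular, the trace in \eqref{obsB} extends by continuity from finite sums of modes to all data of finite energy.

\begin{proof}
First take $\chi$ smooth and $b=f(x)g(z)$, in the interior or on a single face. Here $f$ is a polynomial in $x,\bar x$, and $g$ is smooth and constant near $0$. On the top or bottom take $g=1$. Put
\[
f_{\iota\iota'}=\int_Df\,\Phi_{n,K}\overline{\Phi_{n',K'}},\quad g_{ll'}=\int g\,\psi_{\delta,l}\psi_{\delta,l'},\quad
\rho_\iota=\frac K{\sqrt\lambda},\quad \eta_\iota=-\frac{h^\alpha\psi_{\delta,l}'(h)}{\sqrt\lambda}.
\]
Then $0<\rho_\iota\le1$ and $0<\eta_\iota\le C\omega_{\delta,l}/\sqrt\lambda\le C$. In the interior, on the side and on the top, $G_{\iota\iota'}$ equals $\widehat\chi(\lambda-\lambda')$ times, respectively,
\begin{equation}\label{entries}
f_{\iota\iota'}\,g_{ll'},\qquad \frac{\rho_\iota\rho_{\iota'}}\pi\,g_{ll'}\int_0^{2\pi}f(e^{\im\theta})e^{\im(n-n')\theta}\df\theta,\qquad \eta_\iota\eta_{\iota'}f_{\iota\iota'} .
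\end{equation}
For $\alpha=0$, the bottom entry is the top entry times $(-1)^{l-l'}$. All entries vanish when $|n-n'|>\deg f$.

The functions $f\Phi_{n,K}$ and $g\psi_{\delta,l}$ lie in the operator domains, and
\[
\|(\Delta+K^2)(f\Phi_{n,K})\|\le CK,\qquad\|(\mathcal B_\delta-\mu_{\delta,l})(g\psi_{\delta,l})\|\le C\omega_{\delta,l}.
\]
Parseval's identity and Lemma \ref{Laxial}(c) give
\[
\sum_{(n',K')}(1+|K-K'|^2)|f_{\iota\iota'}|^2\le C,\qquad\sum_{l'}(1+|l-l'|^2)|g_{ll'}|^2\le C .
\]
By Cauchy--Schwarz, these two matrices have bounded absolute row and column sums, with tails $O(R^{-1/2})$ beyond distance $R$. Since $\widehat\chi$ decays rapidly, Schur's test proves boundedness and uniform band-domination in the interior case.

On the side, for fixed $(n',l')$, each unit interval contains a bounded number of values of $\lambda'$. Schur's test therefore gives boundedness. It also shows that deleting the entries with
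\[
|l-l'|>R,\quad\text{or}\quad|\lambda-\lambda'|>R,\quad\text{or}\quad\rho_\iota\rho_{\iota'}<1/R
\]
changes the matrix by $O(R^{-1/2})$ in norm. For the remaining entries, $|K^2-K'^2|\le C_R\sqrt\lambda$ and $K\ge\sqrt\lambda/R$. Hence $|K-K'|$ is bounded in terms of $R$, and what remains is a band matrix.

On the top and bottom, fix $(n',K')$ instead and sum over $l'$. Delete the entries with $|K-K'|>R$, or $|\lambda-\lambda'|>R$, or $\eta_\iota\eta_{\iota'}<1/R$. The others satisfy $|\mu_{\delta,l}-\mu_{\delta,l'}|\le C_R\sqrt\lambda$ and $\omega_{\delta,l}\ge\sqrt\lambda/(CR)$, so $|l-l'|$ is bounded in terms of $R$.

The case $b=1$, with a smooth time weight that dominates the indicator of $I_0$, gives the stated norm bound by Cauchy--Schwarz. General $\chi$ and $b$ are uniform limits of linear combinations of those just treated.
\end{proof}

\subsection{Approximation by limit matrices}\label{S33}

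Let $G_j\ge0$ be a uniformly band-dominated sequence of matrices on nonempty $1$-separated sets $M_j\subset\R^4$. Choose base points $\iota_j\in M_j$. Along a subsequence, the sets $M_j-\iota_j$ converge locally to a $1$-separated set $M'\ni0$, and the corresponding entries of $G_j$ converge to those of a matrix $G'$ on $M'$. Any pair $(M',G')$ obtained in this way is a \emph{limit} of the sequence. The matrix $G'$ is band-dominated, and it inherits norm bounds and inequalities between forms.

A \emph{limit at infinity} of a single pair $(M',G')$ is a limit of the constant sequence with base points tending to infinity.

\begin{lemma}\label{Lloc}
If every limit of $(M_j,G_j)$ is coercive, then there is $c_0>0$ with $G_j\ge c_0$ for all large $j$.
\end{lemma}

This is a version for quadratic forms of a theorem of Lindner and Seidel \cite[Theorem 8]{LS}. Their argument is adapted in Section \ref{S5}.

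A \emph{spectral limit} is a limit of $(M_{\delta_j},G_{\delta_j}[\chi,b])$ for some $\delta_j\to0$, with $\chi\ge0$ and $b$ a weight. Write $\iota_j=(n_j,K_j,l_j,\lambda_j)$. After extracting a further subsequence, we always assume that:
\begin{itemize}
\item $(n_j,K_j)$ is constant, or $K_j\to\infty$ and $n_j/K_j\to\cos\beta$ with $\beta\in[0,\pi]$;
\item $l_j$ is constant or tends to infinity;
\item $\rho_{\iota_j}\to\rho\in[0,1]$ and $\eta_{\iota_j}\to\eta$;
\item the limit $G'[\tilde\chi,\tilde b]$ exists for all $\tilde\chi$ and $\tilde b$.
\end{itemize}
The last point uses separability and Lemma \ref{Lband}.

A limit at infinity of a spectral limit is again a spectral limit. Indeed, let $\iota_i'\in M'$ be the new base points. Choose $j(i)$ so large that $M_{\delta_{j(i)}}-\iota_{j(i)}$ and its matrix entries approximate $(M',G')$ within $1/i$ on the ball of radius $|\iota_i'|+i$. Take the mode corresponding to $\iota_i'$ as base point. By choosing $j(i)$ large enough, we preserve each of the properties $K_j\to\infty$ (with its angle $\beta$) and $l_j\to\infty$.

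\begin{lemma}\label{Ldiag}
For every spectral limit there are probability measures $m_1$ on $\overline D$ and $m_2$ on $[0,h]$, with $\operatorname{supp}m_1\supset\partial D$ and $\operatorname{supp}m_2=[0,h]$, such that $G'_{00}$ equals
\[
\widehat\chi(0)\int b\df m_1\df m_2\qquad\text{or}\qquad
\widehat\chi(0)\Big(\frac{\rho^2}\pi\int b_s\df\theta\df m_2+\eta^2\int(b_h+b_0)\df m_1\Big)
\]
in the interior and boundary cases respectively. If $K_j\to\infty$ and $\beta\in\{0,\pi\}$, then $\operatorname{supp}m_1=\partial D$. If $\rho=0$ then $\eta>0$, and if $\rho=1$ then $\eta=0$.
\end{lemma}

\begin{proof}
Let $m_1,m_2$ be the limits of $|\Phi_{n_j,K_j}|^2\df x$ and $\psi_{\delta_j,l_j}^2\df z$. They are given by Lemmas \ref{Ldisk}, \ref{Lglance} and \ref{Laxial}; a fixed eigenfunction has full support by analyticity. The formulas follow from \eqref{entries}. The statements on $\eta$ follow from $\omega_{\delta_j,l_j}^2/\lambda_j\to1-\rho^2$ and Lemma \ref{Laxial}(b),(c).
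\end{proof}

\begin{lemma}\label{Llattice}
Consider a spectral limit with $K_j,l_j\to\infty$ and $0<\beta<\pi$. Put
\begin{equation}\label{vj}
v_j(k)=2\mathsf K(\xi_j)\,p_{\beta(\xi_j)}(k)+d_{\delta_j}(l_j)\,k_3,\qquad
\zeta(k)=\rho\,p_\beta(k)+\sqrt{1-\rho^2}\,\frac{\pi k_3}L .
\end{equation}
Pass to a subsequence along which $v_j(k)\to v(k)\in[-\infty,\infty]$ for every $k\in\Z^3$, and let $\Lambda=\{k:v(k)\text{ is finite}\}$. Then $\Lambda$ is a subgroup contained in $\ker\zeta$, the quotient $\Z^3/\Lambda$ has no torsion, and
\[
M'=\{(k_1,p_\beta(k),k_3,\tau(k)):\ k\in\Lambda\},\qquad\tau=v+Q_\beta .
\]
For each primitive $k\in\Lambda$ there is a continuous $W_k\ge0$ on $\T$ such that, for finitely supported $a$ on any line $k^0+\Z k\subset\Lambda$,
\begin{equation}\label{line}
G'(a)=\int\chi(t)\int_\T\Big|\sum_{s\in\Z}a_se^{\im(sc+t\tau(k^0+sk))}\Big|^2W_k(c)\,\frac{\mathrm dc}{2\pi}\df t .
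\end{equation}
Moreover, $W_k(c)>0$ exactly when $\Pi_\beta(\{k\cdot\vt=c\})$ contains a point where the weight is positive. In the boundary case, $b_s$ counts here only if $\rho>0$, and $b_h,b_0$ count only if $\rho<1$.
\end{lemma}

\begin{proof}
Label by $k\in\Z^3$ the mode with disk label $\xi_j+(k_1,k_2)$ and axial index $l_j+k_3$. By Lemmas \ref{Ldisk} and \ref{Laxial}, its eigenvalue is $\lambda_j+v_j(k)+Q_\beta(k)+o(1)$. The forms $v_j$ are linear, and $v_j/(2\sqrt{\lambda_j})\to\zeta$. This proves the statements on $\Lambda$ and $M'$.

The same lemmas and \eqref{entries} give
\[
G'(a)=\int\chi(t)\int_{\T^3}\Big|\sum_{k\in\Lambda}a_ke^{\im(k\cdot\vt+t\tau(k))}\Big|^2\df\mathfrak m(\vt)\df t,
\]
first for product weights and then, by Lemma \ref{Lband}, for all weights. In the interior case $\mathfrak m=(b\circ\Pi_\beta)\df\vt$. In the boundary case,
\[
\mathfrak m=2\rho^2(b_s\circ\Pi_\beta)\,\mathfrak h_{\{\vt_2=0\}}
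+\frac{2h^{\alpha/2}}L(1-\rho^2)\Big((b_h\circ X_\beta)\,\mathfrak h_{\{\vt_3=0\}}+(b_0\circ X_\beta)\,\mathfrak h_{\{\vt_3=\pi\}}\Big),
\]
where $\mathfrak h$ denotes the uniform probability measure on the indicated two-torus.

Let $k\in\Lambda$ be primitive. Since $\zeta(k)=0$, we have $(k_1,k_3)\ne0$ if $\rho>0$, and $(k_1,k_2)\ne0$ if $\rho<1$. Thus $\vt\mapsto k\cdot\vt$ is non-constant on each torus that carries a term of $\mathfrak m$. It pushes that term forward to a measure with continuous density, namely the average of the original density over $\{k\cdot\vt=c\}$. Let $W_k$ be the sum of these densities.
\end{proof}

\section{Observability}\label{S4}

\subsection{Uniform observability for the approximations}

A \emph{fibre} of a spectral limit is the set of all points of $M'$ with prescribed first coordinate $n$ and last coordinate $\lambda$. The next lemma adapts the compactness--uniqueness argument of \cite{BLR}, using rotations as well as time translations.

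\begin{lemma}\label{Lred}
Let $(M',G')$ be a spectral limit. Suppose that all its limits at infinity are coercive, and that $G'(a)>0$ for every nonzero $a\in\ell^2$ supported in a fibre. Then $G'$ is coercive.
\end{lemma}

\begin{proof}
If $M'$ is infinite, apply Lemma \ref{Lloc} to the restrictions of $G'$ to $M'\cap\{|\iota|>j\}$. Their limits are restrictions of limits at infinity. Thus $G'$ is coercive on a subspace of finite codimension. In all cases $\mathcal N=\ker G'$ is finite-dimensional, and $G'\ge c_0>0$ on $\mathcal N^\perp$.

Put $G'_\e=G'[(\chi-\e)_+,(b-\e)_+]$. Then $0\le G'_\e\le G'$ and $\|G'-G'_\e\|\le C\e$. Fix $\e>0$ with $C\e<c_0$. Then $\ker G'_\e=\mathcal N$.

Let $V_{t,\theta}$ multiply $a_\iota$ by $e^{\im(t\lambda+\theta n)}$. On $M_\delta$, this translates the solution in time and rotates it about the axis. By uniform continuity, small translates of $(\chi-\e)_+$ lie below $\chi$, and small rotations of $(b-\e)_+$ lie below $b$. Subtracting the base point changes $V_{t,\theta}$ only by a scalar of modulus one. Passing to the limit gives
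\[
G'_\e(V_{t,\theta}a)\le G'(a)\qquad\text{for small }(t,\theta).
\]
Hence $\mathcal N$ is invariant under $V_{t,\theta}$ for small $(t,\theta)$, and therefore for all $(t,\theta)$. If $\mathcal N\ne0$, these commuting unitary maps have a common eigenvector in $\mathcal N$. Such a vector is supported in a fibre, which contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{Tsuff}
Let $b$ be an interior or boundary weight that satisfies the sheet condition. For every $T>0$ there are $\delta_0,C>0$ such that \eqref{obsI}, respectively \eqref{obsB}, holds for all $\delta\in[0,\delta_0]$ and all data.
\end{theorem}

\begin{proof}
Fix a nonzero $\chi\in C_c(0,T)$ with $0\le\chi\le1$. By Lemmas \ref{Lband} and \ref{Lloc}, it suffices to show that every spectral limit is coercive.

Any point of $M'$ can serve as base point. So Lemma \ref{Ldiag} and (I1) or (B1) show that every diagonal entry of every spectral limit is positive. In particular, a spectral limit consisting of one point is coercive, and a fibre consisting of one point satisfies the hypothesis of Lemma \ref{Lred}. We go through the possible behaviours of the base points.

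\emph{Step 1: $K_j,l_j\to\infty$ and $0<\beta<\pi$.} We use Lemma \ref{Llattice}. Consider a line $k^0+\Z k\subset\Lambda$ with $k$ primitive.

Suppose $Q_\beta(k)=0$. Then $k_3\ne0$. Otherwise the boundedness of $v_j(k)$ would give $p_\beta(k)=0$, hence $q_\beta(k)=0$ and $k=0$. Thus $(\beta,k)$ is a null pair. The relation $\zeta(k)=0$ shows that $\rho>0$, and that the pair is horizontal if $\rho=1$. By (I2) or (B2), $W_k$ is positive everywhere. Since $\tau$ is affine on the line, \eqref{line} gives
\[
G'(a)\ge\widehat\chi(0)\,(\min W_k)\,\|a\|^2\qquad\text{for $a$ supported on the line.}
\]

Suppose $Q_\beta(k)\ne0$. Then $\tau$ takes each value at most twice on the line. Also $W_k\not\equiv0$, because the diagonal entries are positive. A nonzero trigonometric polynomial cannot vanish on $\{W_k>0\}$. So $G'$ is positive definite on each level set of $\tau$ in the line.

The form $\zeta$ does not vanish identically on $\{k_1=0\}$, so $\Lambda\cap\{k_1=0\}$ has rank at most one. Each fibre is therefore a point or a level set of $\tau$ in a line. Hence the fibre hypothesis of Lemma \ref{Lred} holds.

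We now argue by induction on the rank of $\Lambda$, which is at most two. Rank zero, and rank one with $Q_\beta|_\Lambda=0$, have already been treated. In the other cases $Q_\beta$ is non-degenerate on the real span of $\Lambda$. For rank two this holds because the span is $\ker\zeta$, where $Q_\beta$ has signature $(1,1)$, as one sees in the coordinates $(p_\beta,q_\beta,\pi k_3/L)$.

Let $k^{(i)}\to\infty$ in $\Lambda$. With $Q_\beta(\cdot,\cdot)$ the associated bilinear form,
\[
\tau(k^{(i)}+k)-\tau(k^{(i)})=\tau(k)+2Q_\beta(k^{(i)},k).
\]
A limit at infinity is thus a spectral limit of the present type, with the same $\beta$. Its group consists of those $k\in\Lambda$ for which $Q_\beta(k^{(i)},k)$ stays bounded along the chosen subsequence. By non-degeneracy this group has smaller rank. The induction hypothesis and Lemma \ref{Lred} show that $G'$ is coercive.

\emph{Step 2: $K_j,l_j\to\infty$ and $\beta\in\{0,\pi\}$.} By Lemmas \ref{Lglance} and \ref{Laxial}, neighbouring modes are labelled by $(k_1,k_3)\in\Z^2$. Their eigenvalues minus $\lambda_j$ are
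\[
\tau_j(k_1,k_3)=\big(K_j(k_1)^2-K_j^2\big)+d_{\delta_j}(l_j)k_3+(\pi k_3/L)^2+o(1).
\]
The quotient $\tau_j/(2\sqrt{\lambda_j})$ tends to the nonzero linear form $\pm\rho k_1+\sqrt{1-\rho^2}\,\pi k_3/L$. Also $|\tau_j|\to\infty$ if exactly one of $k_1,k_3$ vanishes. So either $M'$ is a point, or its labels are $s(k_1,k_3)$, with $k_1k_3\ne0$ fixed and $s$ in some set $E\subset\Z$. In the second case the fibres are points.

Let $\tau(s)$ be the last coordinate of the point with parameter $s$. By Lemma \ref{Lglance}, $\tau(s)-(\pi k_3s/L)^2$ is a limit of convex functions, so it is convex on $E$. Consequently the slope of $\tau$ between two points of $E$ tends to $\pm\infty$ when both points tend to $\pm\infty$. Every limit at infinity is therefore a single point, and Lemma \ref{Lred} applies.

\emph{Step 3: $K_j\to\infty$ and $l_j$ is constant.} Let $Y$ be a local limit of the sets $\{(n-n_j,K-K_j,K^2-K_j^2)\}$, where $(n,K)$ runs over the disk modes. Then $M'$ is labelled by $Y\times\{l\ge1\}$. Its last coordinate is that of $Y$ plus $\mu_{0,l}$, up to a constant.

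If $\beta\in\{0,\pi\}$, then $Y$ is a point by Lemma \ref{Lglance}. Otherwise, by \eqref{diskE} and \eqref{dH}, $Y$ is labelled by a subgroup of $\Z^2\cap\ker p_\beta$. So $Y$ is a point or is labelled by a line $\Z k$ with $k_1\ne0$. In the latter case its last coordinate at $sk$ is $v_0s-q_\beta(k)^2s^2$, with $v_0\in\R$ and $q_\beta(k)\ne0$. In all cases the fibres are points, since the $\mu_{0,l}$ are distinct.

Limits at infinity with $l\to\infty$ fall under Steps 1 and 2. If $Y$ is a point there are no others, so $G'$ is coercive by Lemma \ref{Lred}. If $Y$ is a line, there are also limits with $l$ constant and $|s|\to\infty$. These are of the present type with $Y$ a point, so Lemma \ref{Lred} applies again.

\emph{Step 4: $(n_j,K_j)$ is constant and $l_j\to\infty$.} Since $d_{\delta_j}(l_j)\to\infty$, only the modes with $l=l_j$ survive in the limit. The fibres are points. Limits at infinity have $K\to\infty$ and fall under Steps 1 and 2. Apply Lemma \ref{Lred}.

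\emph{Step 5: $(n_j,K_j,l_j)$ is constant.} By Lemma \ref{Laxial}(a), the limit is a translate of $(M_0,G_0)$. Its limits at infinity fall under Steps 1--4. A fibre is a finite set of modes with the same $n$ and $\lambda$ and with distinct $l$. Suppose that $a$ is supported there and $G_0(a)=0$.

In the interior case, $\sum a_\iota\Phi_{n,K}(x)\psi_{0,l}(z)$ vanishes on an open subset of $\Omega$. In the boundary case, $b_s\not\equiv0$, so $\sum a_\iota K\psi_{0,l}(z)$ vanishes on an interval. These sums are analytic, so they vanish identically. Orthogonality gives $a=0$. A last application of Lemma \ref{Lred} finishes the proof.
\end{proof}

\subsection{Observability for the original equation}

On a null line, \eqref{line} describes a profile that moves at speed $v(k)$ without changing shape. To prove necessity for arbitrarily large $T$, we need actual modes for which this speed tends to zero.

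\begin{lemma}\label{Lres}
Let $(\beta,k)$ be a null pair with $p_\beta(k)\ge0$ and $k_3<0$. There are modes in $M_0$ with $K_j,l_j\to\infty$, $n_j/K_j\to\cos\beta$ and $v_j(k)\to0$.
\end{lemma}

\begin{proof}
Put $\bar k=(k_1,k_2)$, which is nonzero, and $P(\xi)=\partial_{\bar k}H(\xi)=2\mathsf K(\xi)p_{\beta(\xi)}(k)$. We must make $P(\xi)-|k_3|d_0(l)$ small. Put $\Delta_0=2\pi^2|k_3|/L^2$.

The gradient $\nabla P$ depends only on $\beta(\xi)$, and does so analytically. It is not constant. Indeed, $\bar k\cdot\nabla P=2(p_{\beta(\xi)}(k)^2-q_{\beta(\xi)}(k)^2)$ tends to $-\infty$ as $\beta(\xi)\to0$ if $k_2\ne0$, and as $\beta(\xi)\to\pi$ if $k_2=0$. Fix $i\in\{1,2\}$ such that $\partial_iP$ is not constant, and let $\mathbf e_i$ be the corresponding unit vector.

Let $\e>0$. There is $\beta'$ with $|\beta'-\beta|<\e$ such that $p_{\beta'}(k)>0$ and the value $\sigma$ of $\partial_iP$ at $\beta'$ is an irrational multiple of $\Delta_0$. When $p_\beta(k)=0$, we use here that $\partial_\beta p_\beta(k)=q_\beta(k)\ne0$. Choose $N$ such that the numbers $s\sigma$, $s=0,\dots,N$, are $\e$-dense modulo $\Delta_0$.

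Let the label $\xi$ tend to infinity with $\beta(\xi)\to\beta'$. Then $P(\xi)\to+\infty$, and
\[
P(\xi+s\mathbf e_i)=P(\xi)+s\sigma+o(1),\qquad 0\le s\le N .
\]
By Lemma \ref{Laxial}(b), the numbers $|k_3|d_0(l)$ within any fixed distance of $P(\xi)$ form, up to $o(1)$, an arithmetic progression with step $\Delta_0$. For large $\xi$ there are therefore $s\le N$ and a large $l$ with
\[
\big|P(\xi+s\mathbf e_i)-|k_3|d_0(l)\big|\le2\e .
\]
Let $\e\to0$.
\end{proof}

\begin{theorem}\label{Tmain}
Let $0\le\alpha<1$ and $h>0$. Let $b$ be a continuous nonnegative interior or boundary weight, with $b_0=0$ in the boundary case if $\alpha>0$. The following statements on \eqref{obsI}, respectively \eqref{obsB}, are equivalent.
\begin{itemize}
\item[(i)] For $\delta=0$, the inequality holds for all data with some $T,C>0$.
\item[(ii)] The weight satisfies the sheet condition of Definition \ref{Dsheet}.
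\item[(iii)] For every $T>0$ there are $\delta_0,C>0$ such that the inequality holds for all $\delta\in[0,\delta_0]$ and all data.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{Tsuff} shows that (ii) implies (iii), and (iii) contains (i). Assume (i), and take $\chi\ge0$ compactly supported with $\chi=1$ on $[0,T]$. Then $G_0[\chi,b]\ge c_0>0$. Every spectral limit with $\delta_j=0$ satisfies the same bound.

Apply Lemma \ref{Ldiag} to the disk modes $(n,\mathsf j_{n,1})$ with $n\to\infty$, for which $\mathsf j_{n,1}/n\to1$. The choice $l=1$ gives $\rho=1$, and proves (I1), respectively $b_s\not\equiv0$. The choice $l=n^2$ gives $\rho=0$, and proves the rest of (B1).

Let $(\beta,k)$ be a null pair. Replacing $k$ by $-k$ does not change its family of sheets. Neither does replacing $k_3$ by $-k_3$, because $Z$ is even. So we may assume $p_\beta(k)\ge0$ and $k_3<0$. Take a spectral limit along the modes of Lemma \ref{Lres}. Then $k\in\Lambda$ and $\tau=0$ on $\Z k$. By \eqref{line},
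\[
\widehat\chi(0)\int_\T|f|^2W_k\df c\ge c_0\int_\T|f|^2\df c
\]
for every trigonometric polynomial $f$. Hence $W_k>0$ everywhere. If the pair is horizontal, then $\zeta(k)=0$ forces $\rho=1$, so in the boundary case only $b_s$ contributes to $W_k$. Lemma \ref{Llattice} now gives (I2), respectively (B2).
\end{proof}

\subsection{Product sets and the height of the cylinder}

\begin{corollary}\label{Cprod}
Let $0\le\alpha<1$ and $h>0$. Let $I\subset(0,h)$ be open, nonempty and not dense, and put $O_\e=\{1-\e<|x|<1\}$.
\begin{itemize}
\item[(a)] The sets $O_\e\times(0,h)$ and $D\times I$ observe in every time. In particular, $O_\e$ observes the disk and $I$ observes the interval in every time.
\item[(b)] For small $\e$, the product $O_\e\times I$ observes in no time.
\item[(c)] A sufficiently thin neighbourhood of the edges $\partial D\times\{0,h\}$ observes in no time, whether it is taken in the interior or on the non-degenerate faces.
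\end{itemize}
\end{corollary}

\begin{proof}
Every sheet meets $\Gamma_s$, because $k_3\ne0$. It also meets every level of $z$, because $(k_1,k_2)\ne0$. So a weight $b(x)$ that is positive on $\partial D$ satisfies the sheet condition, and so does a nonzero weight $b(z)$. This proves the first sentence of (a). The second follows by taking product data.

For $k=(0,1,1)$ we compute
\[
Q_\beta(k)=\pi^2\big(1-\cot^4\beta+L^{-2}\big).
\]
So $(\beta,k)$ is a null pair when $\cot^4\beta=1+L^{-2}$. Its sheet with parameter $c$ meets $\Gamma_s$ only in the circle $z=Z(c)$.

For (b), choose $c$ with $Z(c)\notin\overline I$. The sheet is compact and misses $\partial D\times\overline I$, so it misses $\overline{O_\e\times I}$ for small $\e$. Some continuous weight equals one on this set and vanishes on the sheet. Theorem \ref{Tmain} applies to it. For (c), argue in the same way with $c=\pi/2$.
\end{proof}

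For $\alpha=0$, both $O_\e\subset D$ and $I\subset(0,h)$ satisfy the geometric control condition. So even that condition on both factors does not make the product set observe.

\begin{corollary}\label{Cheight}
Let $0\le\alpha<1$, $h>0$ and
\[
\mathcal E=\{\pi r\sin(\pi s):\ r,s\in\mathbb Q,\ r>0,\ 0<s<1\}.
\]
\begin{itemize}
\item[(a)] If $L\notin\mathcal E$, then $\Gamma_h\cup\Gamma$ observes in every time, for every nonempty relatively open $\Gamma\subset\Gamma_s$.
\item[(b)] If $L\in\mathcal E$, then every point of $\Gamma_s$ has a neighbourhood $\Gamma\subset\Gamma_s$ such that $\Gamma_h\cup\Gamma$ observes in no time. One can take $\Gamma_s\setminus\Gamma$ of arbitrarily small area.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{Q}, a horizontal null pair has $k_1\ne0$ and
\[
\beta=-\pi k_2/k_1,\qquad L=\pi|k_3/k_1|\sin\beta .
\]
Conversely, if $L=\pi r\sin(\pi s)\in\mathcal E$, then $\beta=\pi s$ and a primitive integer multiple $k$ of $(1,-s,r)$ form a horizontal null pair. So horizontal sheets exist exactly when $L\in\mathcal E$.

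Every sheet meets $\Gamma_h$. In case (a), the sheet condition therefore holds with $b_h=1$, $b_0=0$ and any nonzero $b_s$ supported in $\Gamma$.

In case (b), a horizontal sheet meets the side in
\[
\{(e^{\im\vt_1},Z(\vt_3)):\ k_1\vt_1+k_3\vt_3=c\},
\]
a compact set of zero area. A given point lies in this set for at most two values of $c$. Choose another value, and let $\Gamma$ be the complement of a thin closed neighbourhood of the set. Some boundary weight equals one on $\Gamma_h$ and on $\Gamma$ and violates (B2). Apply Theorem \ref{Tmain}.
\end{proof}

\begin{remark}
The set $\mathcal E$ is countable and dense in $(0,\infty)$. It contains no algebraic number, since $\pi$ is transcendental. Thus case (a) occurs for $h=1$ and every rational $\alpha\in[0,1)$, while case (b) occurs for $h=1$ and a dense set of $\alpha\in[0,1)$. For the Laplacian with $h=\pi$, the pair $\beta=\pi/2$, $k=(2,-1,2)$ is horizontal. Each of its sheets is the union of the two helicoids
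\[
\{(se^{\im(c/2\pm z)},z):\ |s|\le1,\ 0\le z\le\pi\}.
\]
\end{remark}

\section{Appendix}\label{S5}

\begin{proof}[Proof of Lemma \ref{Lloc}]
For nonempty $E\subset M_j$, let $\sigma_j(E)$ be the infimum of $G_j(a)$ over unit vectors supported in $E$.

\emph{Step 1: localization to a cube.} Partition $\R^4$ into cubes $\mathcal C$ of side $R$, and average over all translates of the partition. The average of $\sum_{\mathcal C}G_j(\mathbf 1_{\mathcal C}a)$ is the form $G_j^{(R)}(a)$ with entries
\[
(G_j)_{\iota\iota'}\prod_{i=1}^4\Big(1-\frac{|\iota^{(i)}-\iota'^{(i)}|}R\Big)_+ ,
\]
where $\iota^{(i)}$ are the coordinates of $\iota$. The map $G\mapsto G^{(R)}$ does not increase norms. By Schur's test it tends to the identity as $R\to\infty$, uniformly on bounded sets of matrices of a given bandwidth.

Hence for each $m\ge1$ there is $R_m$ with $\|G_j^{(R_m)}-G_j\|<2^{-m}$ for all $j$. It follows that every nonempty $E\subset M_j$ has a nonempty subset $E'$, contained in a cube of side $R_m$, with
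\[
\sigma_j(E')\le\sigma_j(E)+2^{-m}.
\]

\emph{Step 2: choice of base points.} Suppose that $\sigma_j(M_j)\to0$ along a subsequence. Apply Step 1 successively with $m=j,j-1,\dots,1$. We obtain nonempty sets
\[
M_j\supset E_{j,j}\supset\dots\supset E_{j,1},\qquad\operatorname{diam}E_{j,m}\le2R_m,\qquad\sigma_j(E_{j,m})\le\sigma_j(M_j)+2^{1-m}.
\]
Choose $\iota_j\in E_{j,1}$, and let $(M',G')$ be a limit with these base points. For fixed $m$, the sets $E_{j,m}-\iota_j$ lie in a fixed ball and have a bounded number of points. Along a subsequence, their minimizing unit vectors converge to a unit vector $a$ on $M'$ with $G'(a)\le2^{1-m}$. Since $m$ is arbitrary, $G'$ is not coercive. This contradicts the hypothesis.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFM} N. Anantharaman, C. Fermanian-Kammerer and F. Maci\`a, Semiclassical completely integrable systems: long-time dynamics and observability via two-microlocal Wigner measures, \emph{Amer. J. Math.} 137 (2015), 577--638.

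\bibitem{ALM} N. Anantharaman, M. L\'eautaud and F. Maci\`a, Wigner measures and observability for the Schr\"odinger equation on the disk, \emph{Invent. Math.} 206 (2016), 485--599.

\bibitem{AM} N. Anantharaman and F. Maci\`a, Semiclassical measures for the Schr\"odinger equation on the torus, \emph{J. Eur. Math. Soc.} 16 (2014), 1253--1288.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{BZ} N. Burq and M. Zworski, Geometric control in the presence of a black box, \emph{J. Amer. Math. Soc.} 17 (2004), 443--471.

\bibitem{EL} \'A. Elbert and A. Laforgia, On the square of the zeros of Bessel functions, \emph{SIAM J. Math. Anal.} 15 (1984), 206--212.

\bibitem{HPT} E. Humbert, Y. Privat and E. Tr\'elat, Quantum limits on product manifolds, arXiv:2202.04379.

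\bibitem{Ja} S. Jaffard, Contr\^ole interne exact des vibrations d'une plaque rectangulaire, \emph{Portugal. Math.} 47 (1990), 423--429.

\bibitem{Ko} V. Komornik, On the exact internal controllability of a Petrowsky system, \emph{J. Math. Pures Appl.} 71 (1992), 331--342.

\bibitem{Le} G. Lebeau, Contr\^ole de l'\'equation de Schr\"odinger, \emph{J. Math. Pures Appl.} 71 (1992), 267--291.

\bibitem{LS} M. Lindner and M. Seidel, An affirmative answer to a core issue on limit operators, \emph{J. Funct. Anal.} 267 (2014), 901--917; arXiv:1401.1300.

\bibitem{Mi} L. Miller, How violent are fast controls for Schr\"odinger and plate vibrations?, \emph{Arch. Ration. Mech. Anal.} 172 (2004), 429--456.

\bibitem{NIST} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{RTTT} K. Ramdani, T. Takahashi, G. Tenenbaum and M. Tucsnak, A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator, \emph{J. Funct. Anal.} 226 (2005), 193--229.

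\bibitem{TT} G. Tenenbaum and M. Tucsnak, Fast and strongly localized observation for the Schr\"odinger equation, \emph{Trans. Amer. Math. Soc.} 361 (2009), 951--977.

\bibitem{Wu} J. Wunsch, Non-concentration of quasimodes for integrable systems, \emph{Comm. Partial Differential Equations} 37 (2012), 1430--1444.

\bibitem{YGZZ} D.-H. Yang, M. Gu, W. Zhao and Y. Zhou, Observability and domain shape design for a class of degenerate Schr\"odinger equations, arXiv:2611.22698.

\bibitem{YSWZ} D.-H. Yang, H. Sun, W. Wu and Y. Zhou, Observability inequalities for degenerate Schr\"odinger equations via a shape approximation method, arXiv:2610.33406.

\end{thebibliography}

\end{document}
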